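# Railcar Shunting Is NP-Hard with One Classification Track, NP-Hard with Twenty Tracks, and Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The railcar shunting problem (RSP) asks for a cheapest sequence of batch moves that brings $n$ car groups to their departure tracks in a yard of one-sided tracks. Zhao, Geunes, and Nie showed that it is NP-hard with at least four sorting tracks. Their instances have six or more classification tracks, one departure track per group, and a specially designed asymmetric cost matrix. We strengthen this theorem in three ways. First, the RSP is NP-hard with a single classification track, under the distance costs $c_{ij}=|i-j|$ used in their computational study. Second, with general costs it is strongly NP-hard when the entire yard has twenty tracks. Third, with general positive costs it is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$. All three results hold when every group has a destination and track lengths are not binding. In that setting we also give an $n$-approximation for general costs, which shows that the exponent is best possible, and a 3-approximation for distance costs.

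## 1 Introduction

In a flat yard, a locomotive assembles outbound trains by pulling cars from the open end of one track and pushing them onto another. Each track behaves like a stack, except that any number of cars can be taken in one move. Zhao et al. (2025) formulate the resulting planning task as the railcar shunting problem (RSP). Their Theorem 1 states that the RSP with $k\ge4$ sorting tracks is NP-hard.

The instances behind that theorem have $k+2$ classification tracks and as many departure tracks as groups. Some moves cost nothing, while the reverse moves are prohibitively expensive. The theorem therefore leaves room for efficient algorithms when there are few classification tracks, when costs are distances, or when the number of outbound trains is bounded. It also leaves room for good approximation algorithms. This paper addresses each of these possibilities, with the following contributions.

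- **One classification track and distance costs.** For every fixed positive number of classification tracks, the RSP with $c_{ij}=|i-j|$ is NP-hard (Theorem 1). This settles the dependence on the number of classification tracks.
- **A bounded yard.** With general costs, the RSP is strongly NP-hard with ten classification tracks and ten departure tracks (Theorem 2).
- **The approximation threshold.** With general costs, approximating the RSP within $n^{1-\varepsilon}$ is NP-hard (Theorem 3). On the same class of instances, ratio $n$ is attainable, and ratio 3 is attainable for distance costs (Proposition 1).

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the results and explains the reductions. Section 5 lists open questions. The appendices contain the proofs.

## 2 Literature Review

Sorting with stacks goes back to Knuth (1968) and Tarjan (1972). Even and Itai (1971) connect sorting with parallel stacks to coloring circle graphs, which Unger (1988) shows to be NP-complete for four or more colors. König and Lübbecke (2008) use this connection to prove that minimizing the number of shuffles among $k\ge4$ stacks is hard to approximate within $O(n^{1-\varepsilon})$. In their model, items move singly, the output order is prescribed, and only shuffles are charged. Theorem 3 instead concerns batch moves, imposes no output order, and charges every move.

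For batch moves, the closest work is that of Zhao et al. (2025), who adapt the coloring argument to the RSP. Zhao and Geunes (2026a) deduce hardness for two-sided yards from that result. Zhao and Geunes (2026b) prove hardness of a capacitated variant without preassigned departure tracks, using the water sorting problem of Ito et al. (2023). Geft (2026) proves hardness of rearranging bounded stacks by single-item moves. These last two results use capacity limits and a growing number of stacks. Our reductions use neither capacity limits nor graph coloring.

Our first reduction borrows two ideas from Bulteau et al. (2012, 2015), who study sorting by transpositions and by prefix reversals. One is to ask whether a breakpoint lower bound is attained, so that no move may be wasted. The other is the operation of deleting three markers from a word and exchanging the two stretches between them, which is a form of their 3DT-step. We show how to force this operation by shunting moves and how to encode betweenness constraints with it.

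## 3 Problem Definition

We call the dead end of a track its *bottom* and the switch end its *top*. Contents are listed from bottom to top unless stated otherwise. The *color* of a group is its destination.

**Definition 1 (RSP; Zhao et al., 2025).** A yard has classification tracks $K_C$, departure tracks $K_D$, and a cost $c_{ij}\ge0$ for each ordered pair of distinct tracks. Initially $n$ groups stand on the classification tracks, and adjacent groups have different colors. A *move* takes a nonempty block of groups from the top of any track $i$ and places it, in the same order, on top of another track $j$, at cost $c_{ij}$. A *plan* is a sequence of moves after which every group is on its departure track. The goal is a plan of minimum cost, and this cost is denoted by OPT.

The full model of Zhao et al. also allows track length limits and groups without destinations. Definition 1 is their non-mixed case with unit group lengths and track lengths $n$, so our hardness results apply to the full model.

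The lowest group of a moved block is said to *lead* the move.

**Definition 2 (Ladder yard).** A ladder yard has classification tracks $0,-1,\dots,1-|K_C|$, departure tracks $1,\dots,|K_D|$, and costs $c_{ij}=|i-j|$.

Up to renumbering, these are the yards in all the experiments of Zhao et al. (2025).

## 4 Complexity

### 4.1 Ladder yards with one classification track

We begin with a lower bound and a description of the plans that attain it.

**Lemma 1.** *Every plan in a ladder yard costs at least $n$. In a plan of cost $n$:*

1. *every move is between adjacent tracks;*
2. *every group leads exactly one move;*
3. *every move places its lead on a group of the same color, or at the bottom of the lead's own departure track.*

The proof is in Appendix A.

We construct a train for which a plan of cost $n$ must begin by shuttling blocks between tracks 0 and 1. Most colors occur at most twice, so the exposed color usually determines the next move. The forced moves form *jobs*, and the planner chooses only the order of the jobs. The jobs can all be completed exactly when their order satisfies a given list of betweenness constraints. Appendix B.1 gives the construction and proves the following theorem.

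**Theorem 1.** *For every fixed $|K_C|\ge1$, it is NP-complete to decide whether a ladder yard with $n$ groups has a plan of cost at most $n$, even if all groups start on one track.*

The proof uses only that moves between adjacent tracks have a common positive cost and that all other moves cost more. It therefore also covers a fixed charge plus a distance charge, and costs in $\{1,2\}$. Some variation in cost is necessary. If all moves cost the same, the counting argument of Lemma 1 shows that sending each group directly to its destination is optimal.

### 4.2 Yards with twenty tracks

The next two reductions label each ordered pair of tracks as *cheap*, *paid*, or *barred*. The following lemma, proved in Appendix A, converts these labels into costs.

**Lemma 2.** *Suppose that every walk avoiding barred pairs uses at most two cheap steps. Let $B\ge1$ be an integer and let $W=2n+1$. Give cheap, paid, and barred pairs the costs $1$, $W$, and $(B+1)W$, respectively. Then a plan with $b$ paid moves and no barred move has cost in $[bW,(b+1)W)$, and a plan with a barred move costs at least $(B+1)W$. Replacing the costs by shortest-path distances does not change* OPT.

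With a bounded number of departure tracks, colors can no longer identify individual groups. We instead use long alternating sequences of colors as a clock. The clock forces the locomotive to execute a prescribed program on three stacks, and the program tests a Boolean formula. Appendix B.2 proves the resulting theorem.

**Theorem 2.** *The RSP with $|K_C|=|K_D|=10$ is NP-hard, even if the costs are polynomially bounded positive integers satisfying the directed triangle inequality.*

### 4.3 Approximability

To obtain a large gap, we repeat the list of clauses of a formula many times along one train. A satisfying assignment lets all repetitions share a few paid moves. If the formula is unsatisfiable, every repetition contains two groups that must be separated, and one paid move can do this for at most four repetitions. Appendix B.3 gives the details.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the RSP within a factor $n^{1-\varepsilon}$. This holds with one classification track and polynomially bounded positive integer costs satisfying the directed triangle inequality.*

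The exponent cannot be improved, and the gap disappears in ladder yards. The following bounds are proved in Appendix A.

**Proposition 1.** *The RSP of Definition 1 has a polynomial-time $n$-approximation. In ladder yards it has a polynomial-time 3-approximation.*

## 5 Conclusion and Future Research

The RSP is NP-hard for every number of classification tracks, already under distance costs. With general costs, bounding the total number of tracks does not remove the hardness, and the approximation threshold for non-mixed instances without length limits is $n^{1-o(1)}$.

Theorem 1 uses an unbounded number of departure tracks, while Theorems 2 and 3 use asymmetric costs. We have not determined the complexity of ladder yards with a fixed total number of tracks, or whether ladder yards admit a polynomial-time approximation scheme. We have also made no attempt to minimize the number twenty.

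## Appendix A: Proofs of Lemmas and Propositions

**Proof of Lemma 1.** The *support* of a group is the group or dead end directly below it. It changes only when the group leads a move. Initially, each support is a group of another color or the dead end of a classification track. At the end, each support is a group of the same color or the dead end of the group's own departure track.

Hence every group leads at least one move, and every move costs at least 1. If the total cost is $n$, parts 1 and 2 follow. The single move led by a group must then give it its final support, which is part 3. ∎

**Proof of Lemma 2.** In a plan without barred moves, each group takes part in at most two cheap moves. There are thus at most $2n<W$ cheap moves, which gives the cost bounds.

A block can be carried along a path of tracks without disturbing their contents. A move charged at the shortest-path distance can therefore be simulated at the same price under the original costs. Since passing to shortest paths raises no cost, OPT is unchanged. ∎

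**Proof of Proposition 1.** For general costs, repeatedly take the top group of a nonempty classification track and carry it along a shortest path to its destination. An optimal plan moves this group along some walk with the same endpoints. Each of the $n$ paths therefore costs at most OPT.

In a ladder yard, let $-\ell$ be the smallest index of an occupied track, and let $m$ be the largest destination. Each of the $\ell+m$ gaps between these two tracks must be crossed. Together with Lemma 1, this gives $\mathrm{OPT}\ge\max(n,\ell+m)$.

Collect all groups on track 0 with $\ell$ unit-cost moves. Then repeatedly choose a group on track 0 with the smallest destination, move the block it leads to track 1, and return any groups above it to track 0. After at most $2n$ such moves, track 1 holds all groups in nondecreasing order. A further $m-1$ moves carry the train along the ladder, leaving each color on its own track. The total cost is at most $\ell+m+2n\le3\,\mathrm{OPT}$. ∎

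## Appendix B: Complexity Results

### B.1 Proof of Theorem 1

A plan of cost at most $n$ has at most $n$ moves, so the problem is in NP. We reduce from BETWEENNESS, which is NP-complete (Opatrny, 1979). An instance is a finite set $E$ and a list of triples $(u,v,w)$ of distinct elements. The question is whether $E$ has a linear order in which every triple satisfies $u<v<w$ or $w<v<u$.

**Markers and jobs.** We first define a word of distinct symbols, called *markers*, which will label couplings in the train. Add a new element $*\notin E$. A *routine* $t$ consists of four markers $t_1,t_2,t_3,t_4$. We write $\hat t_1$ for the two-letter word $t_1t_4$.

For each triple $(u,v,w)$, create new routines $a,b,c$, owned by $u,v,w$ respectively, and the *gadget*
$$\hat b_1\,\hat a_1\,\hat c_1\,b_3\,a_2\,c_2\,b_2\,a_3\,c_3. \tag{1}$$
For each $v\in E$, create new routines $e,f$, owned by $v$ and $*$ respectively, and the gadget
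$$\hat e_1\,\hat f_1\,e_2\,f_3\,e_3\,f_2. \tag{2}$$

For each $v\in E\cup\{*\}$, create markers $\alpha_v,\beta_v,\gamma_v,\delta_v$. *Job* $v$ is the marker sequence
$$\alpha_v,\ \beta_v,\ \bigl(t_1,t_2,t_3,t_4\text{ for each routine }t\text{ owned by }v\bigr),\ \gamma_v,\ \delta_v,$$
with the routines in any fixed order. Let $p^+$ denote the successor of marker $p$ in its job.

The *frame* of $v\in E$ is the word $\alpha_v\delta_v\beta_v\gamma_v$. The frame of $*$ is $\alpha_*\beta_*\gamma_*$. Let $V_0$ be the concatenation of all frames and gadgets. It contains each marker other than $\delta_*$ exactly once.

**The train.** Introduce a color $h$, and set $[\alpha_v]=h$ for all $v\in E\cup\{*\}$. Give every other marker $p$ a new color $[p]$. A *spacer* is a group whose color occurs nowhere else. Build the contents of track 0 as follows.

1. Start with four groups of colors $[\delta_*],h,\sigma_1,\sigma_2$, where the last two are spacers. The marker $\delta_*$ labels the contact between the lowest group and the dead end.
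2. Read $V_0$ from left to right. For each pair $\alpha_v\delta_v$ with $v\in E$, append groups of colors $[\beta_v],h,[\delta_v]$, followed by a spacer. Label the couplings below and above this $h$ group by $\alpha_v$ and $\delta_v$, respectively.
3. For each other marker $p$ met in this reading, append groups of colors $[p^+],[p]$, followed by a spacer. Label the coupling between the first two by $p$.

All other tracks are empty. Adjacent groups have different colors, and the construction has the following properties.

- The group just above marker $p$ has color $[p]$.
- The group just below $p$ has color $[p^+]$ if $p$ has a successor. It has color $h$ if $p=\delta_v$ with $v\in E$.
- Each color $[p]\ne h$ occurs exactly twice: just above $p$, and just below the predecessor of $p$.
- The groups of color $h$ are the one from Step 1 and those just above the markers $\alpha_v$.

It remains to assign the $m$ colors to departure tracks $1,\dots,m$. Form a digraph $H$ on the colors. For every unlabeled coupling, except the one between $h$ and $\sigma_1$, add an arc from the lower color to the upper color. If $H$ is a directed path through all colors that begins $\sigma_1,\sigma_2$, number the colors along this path. Otherwise number $\sigma_1,\sigma_2$ as $1,2$ and the rest arbitrarily. The construction takes polynomial time.

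**Cuts.** The *opening move* takes the block led by $\sigma_1$ to track 1. After it, call whichever of tracks 0 and 1 holds the last spacer the *main* track, and call the other the *side* track. Write $(U;V)$ for the words of markers whose contacts are still intact on the side and main tracks, respectively. The opening move gives $(\delta_*;V_0)$.

To *cut* a marker $p$ on the main track is to move everything above $p$ to the side track. The two tracks then exchange roles, so a cut acts by
$$(U;\,P\,p\,Q)\ \longmapsto\ (P;\,UQ). \tag{3}$$
A marker on the side track cannot be cut.

**Lemma 3.** *Suppose $V$ contains $\hat t_1,t_2,t_3$. From $(U;V)$, the markers $t_1,t_2,t_3,t_4$ can be cut in succession if and only if the order in $V$ is $\hat t_1,t_2,t_3$ or $t_3,\hat t_1,t_2$. The result is $(U;V')$, where $V'$ is obtained by deleting $\hat t_1,t_2,t_3$ and exchanging the two stretches between them.*

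We call $t$ *ready* when one of these two orders holds.

*Proof.* If $t_2$ precedes $\hat t_1$, the first cut leaves $t_2$ on the side track. If the order is $\hat t_1,t_3,t_2$, the second cut leaves $t_3$ on the side track. This excludes four of the six orders. For the other two, (3) gives
$$\begin{aligned}
(U;Pt_1t_4Xt_2Yt_3Q)&\mapsto(P;Ut_4Xt_2Yt_3Q)\mapsto(Ut_4X;PYt_3Q)\\
&\mapsto(PY;Ut_4XQ)\mapsto(U;PYXQ),\\[3pt]
(U;Pt_3Xt_1t_4Yt_2Q)&\mapsto(Pt_3X;Ut_4Yt_2Q)\mapsto(Ut_4Y;Pt_3XQ)\\
&\mapsto(P;Ut_4YXQ)\mapsto(U;PYXQ).\qquad∎
\end{aligned}$$

**Lemma 4.** *Starting from $(\delta_*;V_0)$, a sequence of distinct jobs ending with $*$ can be carried out by cuts if and only if it lists all of $E$ in an order satisfying every triple.*

*Proof.* For $v\in E$, the first two cuts of job $v$ give
$$(\delta_*;P\alpha_v\delta_v\beta_v\gamma_vQ)\mapsto(P;\delta_*\delta_v\beta_v\gamma_vQ)\mapsto(\delta_*\delta_v;P\gamma_vQ).$$
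By Lemma 3, each routine of the job can then be executed exactly when it is ready. It changes only its own gadget, which remains contiguous. If all routines succeed, the last two cuts give
$$(\delta_*\delta_v;P'\gamma_vQ')\mapsto(P';\delta_*\delta_vQ')\mapsto(\delta_*;P'Q').$$
The other frames are unchanged. The computation for job $*$ is the same with $\delta_v$ omitted, except that the last cut is at $\delta_*$ and empties track 0.

It thus suffices to find the feasible orders of the routines within each gadget.

In (2), $e$ is ready and $f$ is not. Executing $e$ leaves $f_3\hat f_1f_2$, in which $f$ is ready. Hence job $*$ can be completed exactly when all jobs in $E$ have been executed.

In (1), $a$ and $c$ are ready and $b$ is not. The two possible starts continue as follows.

| First routine | Resulting word | Ready routine | Word after $b$ |
|---|---|---|---|
| $a$ | $\hat b_1c_2b_2\hat c_1b_3c_3$ | only $b$ | $\hat c_1c_2c_3$ |
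| $c$ | $\hat b_1\hat a_1b_2a_3b_3a_2$ | only $b$ | $a_3\hat a_1a_2$ |

In both cases the last routine is then ready. The feasible orders are exactly $a,b,c$ and $c,b,a$, which is the betweenness constraint. ∎

**A valid order gives a plan of cost $n$.** Make the opening move, execute the jobs of $E$ in a valid order, and then execute job $*$. By Lemma 4 this is possible, and all groups end on track 1.

Every marker has been cut once. Each cut has joined two groups of the same color, and no such junction is broken later. There is one marker for each color $[p]\ne h$, and one marker $\alpha_v$ for each $h$ group but the first. Thus there were $n-m$ cuts, and each color now forms one contiguous block.

The remaining couplings between different colors are precisely those used to define $H$. So $H$ is a path through all colors beginning $\sigma_1,\sigma_2$, and the train is sorted by destination. Another $m-1$ moves along the ladder deliver it. The total cost is $1+(n-m)+(m-1)=n$.

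**A plan of cost $n$ gives a valid order.** We use Lemma 1 throughout. No move enters an empty classification track, so tracks with negative indices are never used. The first move must be the opening move.

The first move onto track 2 must be led by $\sigma_2$. It leaves only $\sigma_1$ on track 1. This group can never move again, because it would have to lead a second move. Nothing can be placed on it, because its color is unique. Since all moves are between adjacent tracks, any group still on track 0 would be trapped. Therefore track 0 is emptied before track 2 is used.

Consider the moves after the opening move, up to the one that empties track 0. They are all between tracks 0 and 1. Nothing can be placed on the last spacer, so each move goes from the main track to the side track. Its lead has the color of the top group of the side track. We show by induction that these moves are the cuts of a sequence of distinct jobs.

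- Suppose the previous move cut a marker $p$ that has a successor. The exposed group has color $[p^+]$. The only other group of this color is just above $p^+$, so the next move must cut $p^+$.
- Suppose the previous move was the opening move or completed a job in $E$. The exposed group has color $h$. The $h$ group from Step 1 and the $h$ groups of all completed jobs have been joined by the $\alpha$ cuts, and they form the top of the side track. The next move must therefore cut $\alpha_v$ for a job $v$ that has not yet started.

Track 0 becomes empty only by the cut at $\delta_*$. The sequence of jobs therefore ends with a completed job $*$, and Lemma 4 yields a valid order of $E$. This proves Theorem 1. ∎

**Remark.** The plan above returns groups from departure track 1 to track 0, as the model permits. With two classification tracks, hardness does not depend on this permission. Take the configuration after the opening move as the initial one, with the side and main contents on tracks $-1$ and $0$. The first move onto track 1 is led by $\sigma_1$ and empties track 0, which cannot be entered again. So track $-1$ must be emptied first, and the same induction applies. A valid order gives $n-m$ cuts between the two classification tracks, followed by $m$ forward moves.

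### B.2 Proof of Theorem 2

We reduce from 3-SAT (Karp, 1972) through an intermediate problem. A *stack program* acts on three initially empty stacks and uses items of the six colors $a,b,x,y_1,y_2,y_3$. It is a list of instructions of three kinds.

- $\mathrm{put}_0(\kappa)$, with $\kappa\in\{a,b\}$, places a new item of color $\kappa$ on a stack chosen by the planner.
- $\mathrm{put}_j(\kappa)$, with $j\in\{1,2,3\}$ and $\kappa\in\{x,y_j\}$, places a new item of color $\kappa$ on stack $j$.
- $\mathrm{take}(\kappa)$ lets the planner remove any number of items of color $\kappa$ from the tops of the stacks.

A run is *successful* if it ends with all stacks empty.

**Lemma 5.** *Deciding whether a stack program has a successful run is NP-hard.*

*Proof.* We may assume that every take removes as much as possible. Indeed, with the same choices for the puts, induction shows that such a run always holds a subset of the items held by any other run.

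*Dividers.* Define
$$\mathrm{open}_j=\mathrm{put}_j(x)\,\mathrm{put}_j(y_j),\qquad \mathrm{close}_j=\mathrm{take}(y_j)\,\mathrm{take}(x),$$
and call the pair $xy_j$ a *divider*. Our program uses the colors $x,y_j$ only in these combinations, with equally many $\mathrm{open}_j$ and $\mathrm{close}_j$. Every $y_j$ lies directly on an $x$, so a take removes at most one $y_j$. In a successful run, each $\mathrm{close}_j$ must therefore find a divider on top of stack $j$. It removes exactly that divider.

For an instruction $I$ of color $a$ or $b$ and a set $J$ of stacks, let $I[J]$ consist of $\mathrm{open}_j$ for all $j\notin J$, then $I$, and then $\mathrm{close}_j$ for all $j\notin J$. In a successful run, this acts as $I$ restricted to the stacks in $J$.

*Cells.* A *cell* of type $\kappa\in\{a,b\}$ is a divider carrying either one item of color $\kappa$ or none. It is called *occupied* or *vacant* accordingly. Let $\bar\kappa$ be the other color in $\{a,b\}$. Suppose a cell of type $\kappa$ is on top of stack $i$. For $j\ne i$ and $r\ge0$, consider
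$$\bigl(\mathrm{open}_j\ \mathrm{put}_0(\bar\kappa)[\{i,j\}]\bigr)^r\quad \mathrm{take}(\kappa)[\{i\}]\quad \mathrm{take}(\bar\kappa)[\{i\}]\quad \mathrm{close}_i. \tag{4}$$
This removes the cell and creates $r$ cells of type $\bar\kappa$ on stack $j$.

If the old cell is occupied, an item put on stack $i$ would shield its content from $\mathrm{take}(\kappa)$, and $\mathrm{close}_i$ would fail. So all new items must go to stack $j$, and that choice succeeds. If the old cell is vacant, the planner can put all new items on stack $i$, where they are removed, and leave all new cells vacant.

Apply (4) from stack $i$ to the third stack, and then $r$ times with exponent 1 from the third stack to $j$. This replaces a cell of type $a$ on stack $i$ by $r$ *copies* of type $a$ on stack $j$. Copies of an occupied cell are necessarily occupied, and copies of a vacant cell can all be kept vacant. The case $r=1$ *transfers* a cell.

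*The program.* Take a formula with three literal occurrences per clause. For each variable, execute
$$\mathrm{open}_2\ \mathrm{open}_3\ \mathrm{put}_0(a)[\{2,3\}].$$
The two cells represent the variable and its negation. Exactly one is occupied, and we regard that literal as false. Replace each of the two cells by copies on stack 1, one for each occurrence of its literal.

Then process the clauses in turn. Transfer the cells of stack 1 one at a time, sending the three cells of the current clause to stack 3 and the others to stack 2. Return the cells on stack 2 to stack 1. Transfer one cell from stack 3 to stack 1, and another to stack 2. The cells of the clause are now on top of the three stacks. Execute
$$\mathrm{put}_0(b)\ \mathrm{take}(a)\ \mathrm{take}(b)\ \mathrm{close}_1\ \mathrm{close}_2\ \mathrm{close}_3.$$
This removes all three cells if the item $b$ is put on a vacant cell. Otherwise one of the closes fails.

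The program has polynomial length, and it closes every divider it opens. In a successful run, every clause has a vacant cell, which must belong to a true literal. Conversely, a satisfying assignment gives a successful run by keeping all cells of true literals vacant. ∎

**The yard.** Take a program with $L$ instructions. The ten classification tracks are the *feeders* $F_0,F_1,F_2,F_3,Z$, the *collectors* $C,M$, and the initially empty tracks $T_1,T_2,T_3$. The ten departure tracks correspond to the six item colors and four clock colors $e_1,e_2,e_3,e_4$.

Each feeder and each collector holds one segment per instruction, with the segment of the first instruction at the top. The segments for instruction $t$ are listed below **from top to bottom**.

| Track | Segment for instruction $t$ |
|---|---|
| $F_j$ | $e_1\,\kappa\,e_2$ if the instruction is $\mathrm{put}_j(\kappa)$, and $e_1\,e_2$ otherwise |
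| $Z$ | $e_1\,e_3\,e_4\,e_2$ |
| $C$ | $e_1\,e_2$ |
| $M$ | $e_3\,\kappa\,e_4$ if the instruction is $\mathrm{take}(\kappa)$, and $e_3\,e_4$ otherwise |

The cheap pairs are those from any feeder to $C$, the pair $Z\to M$, and the pairs $F_0\to T_j$, $F_j\to T_j$, and $T_j\to M$ for $j=1,2,3$. The paid pairs are those from a collector to a departure track. All other pairs are barred.

Call the groups initially on the collectors *residents*, and let $B$ be their number. Assign costs by Lemma 2. Then $\mathrm{OPT}<(B+1)W$ exactly when some plan has no barred move and at most $B$ paid moves. Theorem 2 thus follows from Lemma 5 and the next lemma.

**Lemma 6.** *Such a plan exists if and only if the program has a successful run.*

*Proof.* Suppose a successful run is given. To *dispatch* a collector is to move its top resident, with everything above it, to that resident's departure track. Simulate each instruction as follows.

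1. Move the five exposed $e_1$ groups from the feeders to $C$, and dispatch $C$.
2. Move $e_3$ from $Z$ to $M$, and dispatch $M$.
3. For a put, move the exposed item from its feeder to the track $T_j$ chosen by the run. For a take, move the removed items from the tracks $T_j$ to $M$, and dispatch $M$.
4. Move $e_4$ from $Z$ to $M$, and dispatch $M$.
5. Move the five exposed $e_2$ groups from the feeders to $C$, and dispatch $C$.

This delivers every group with one paid move per resident.

Conversely, take a plan with no barred move and at most $B$ paid moves. Groups cannot leave departure tracks, so each paid move carries a single color. The remaining residents of a collector are contiguous at its bottom, and adjacent residents have different colors. A paid move therefore carries at most one resident. As there are $B$ residents, every paid move carries exactly one.

A group arriving at a collector thus leaves in the next paid move from that track, together with the highest remaining resident. This gives the following rule.

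> Every group arriving at a collector has the color of the highest remaining resident there.

Groups of colors $e_1,e_2$ cannot enter $M$. Hence they cannot enter any $T_j$, whose only exit is to $M$. Groups of other colors cannot enter $C$. It follows that every move from a feeder carries one group, that clock groups go directly to their collector, and that items on the feeders go through some $T_j$ to $M$.

Fix a feeder. Its $2L$ groups of colors $e_1,e_2$ arrive at $C$ in alternating colors, so successive arrivals meet successively lower residents. There are exactly $2L$ residents on $C$. The $s$-th arrival therefore meets the $s$-th resident from the top. In the same way, the $s$-th arrival from $Z$ at $M$ meets the $s$-th resident among those of colors $e_3,e_4$.

Let *period $t$* be the time during which the highest resident of $C$ belongs to segment $t$. The periods are disjoint and occur in order. We now locate the moves of the items.

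- Suppose instruction $t$ is a put. Its item leaves the feeder after the $e_1$ and before the $e_2$ of segment $t$. It therefore enters a track $T_j$ during period $t$, and that track is permitted by the instruction.
- Suppose instruction $t$ is $\mathrm{take}(\kappa)$. The resident of color $\kappa$ in segment $t$ of $M$ is highest only after $Z$ delivers its $t$-th $e_3$ and before $Z$ delivers its $t$-th $e_4$. By the order of the groups on $Z$, this interval lies in period $t$.

By the rule above, an item can pass from a track $T_j$ to $M$ only during an interval of the second kind for its own color. Thus, in period $t$, the tracks $T_1,T_2,T_3$ change exactly as instruction $t$ allows. They are empty at the end, so the plan defines a successful run. ∎

### B.3 Proof of Theorem 3

Take a 3-SAT formula with $\nu$ variables and $q\ge2$ clauses, and set
$$N=\bigl(4(\nu+1)q\bigr)^{\lceil1/\varepsilon\rceil}.$$
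The yard has a source track $S$, a track $u_i$ for each variable, a track for each literal, and a departure track $D_j$ for each clause.

Only $S$ is initially occupied. It holds $N$ consecutive *rounds*, each consisting of groups destined for $D_1,\dots,D_q$ in this order. Thus $n=qN$. The variable and literal tracks are empty at the start and at the end, so they may be designated as either kind of track. In particular, $S$ can be the only classification track.

The pairs $S\to u_i$ are cheap. The pairs from $u_i$ to its two literal tracks are paid. The pair from a literal track to $D_j$ is cheap if the literal occurs in clause $j$. All other pairs are barred. Assign costs by Lemma 2 with $B=N-1$. For fixed $\varepsilon$, the construction takes polynomial time.

**Satisfiable formulas.** Fix a satisfying assignment and choose a true literal in each clause. Move the groups one at a time from $S$ to the variable tracks of their chosen literals. Move the whole content of each nonempty $u_i$ to the track of its true literal. Then distribute the groups to their destinations. This uses at most $\nu$ paid moves, so
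$$\mathrm{OPT}<(\nu+1)W. \tag{5}$$

**Unsatisfiable formulas.** A plan with a barred move costs at least $NW$, so consider a plan without one. Each group passes through one variable track and then through the track of a literal in its clause.

The groups of any one round thereby select a literal from every clause. Since the formula is unsatisfiable, two selected literals are complementary. The corresponding groups pass through the same track $u_i$ and leave it in different paid moves. Charge the round to the earlier of these two moves. At that move, one of the two groups is in the moved block. The other is either on $u_i$ below the block or still on $S$.

We claim that a paid move is charged at most four times. Number the groups $1,\dots,n$ from the top of the initial train. Successive moves from $S$ remove successive intervals of numbers. Suppose the paid move leaves $u_i$ and is led by group $\lambda$, which arrived at $u_i$ in the interval $[l,r]$. Let $z$ be the largest number that has left $S$ so far. Moves preserve the order within a block, so a group currently on $u_i$ is in the moved block exactly when its number lies in
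$$J=[l,\lambda]\cup[r+1,z].$$
No group still on $S$ has its number in $J$.

A round charged to this move therefore meets both $J$ and its complement. Since a round is an interval, it contains two consecutive numbers of which exactly one is in $J$. There are at most four such pairs, and the rounds are disjoint. This proves the claim.

All $N$ rounds are charged, so the plan has at least $N/4$ paid moves. Hence
$$\mathrm{OPT}\ge NW/4. \tag{6}$$

Finally, $N^\varepsilon\ge4(\nu+1)q$ implies
$$n^{1-\varepsilon}(\nu+1)\le q(\nu+1)N^{1-\varepsilon}\le N/4.$$
By (5) and (6), an $n^{1-\varepsilon}$-approximation returns a plan of cost less than $NW/4$ if and only if the formula is satisfiable. This proves Theorem 3. ∎
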